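\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{THEOREM}
\newtheorem{corollary}{COROLLARY}
\theoremstyle{definition}
\newtheorem{remark}{REMARK}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathrm{E}}

\begin{document}
\title{A short proof of the oracle property for two-dimensional heterogeneous panel data models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concave fused penalties across individuals and across periods can recover a block structure in the coefficients of a panel regression. The main theorem of Wang, Yan, Ren and Xiao (2021) asserts that least squares on the true blocks is a local minimizer of the penalized objective with probability tending to one. As printed, the theorem is false: it needs a small margin in the separation of the coefficients, and it needs the blocks to be connected through rows and columns. This paper gives a one-page proof of the corrected theorem, based on row and column averaging and a union bound. The original tuning rates are kept, and the ratio of the two panel dimensions is unrestricted. The margin is smaller than the one used in the original proof, and the connectivity condition is automatic for rectangular blocks. A supplementary argument extends the result to every sequence of partitions for which it is valid.

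\medskip
\textbf{Keywords:} Panel data, Block structure, Fused penalty, Oracle property, Within transformation.
\end{abstract}

\section{Introduction}

Regression coefficients in a panel may differ between individuals and may also change over time. \citet{WYRX} model both effects by dividing the $N\times T$ array of observations into unknown blocks, each with its own coefficient vector. Their estimator applies a concave penalty, such as SCAD \citep{FL01} or MCP \citep{Z10}, to the difference between any two coefficient vectors in the same row or column. Their main result, Theorem 2, says that the oracle estimator, which knows the blocks, is a local minimizer with probability tending to one.

Earlier proofs of such results follow two lines. The first, used by \citet{MH17} and adopted by \citet{WYRX}, compares a nearby point with its blockwise average, and then compares that average with the oracle estimator. It involves a reduced objective function, two neighborhoods and a Taylor expansion at an intermediate point. \citet{YMK26} use a similar comparison on a general graph, with an oracle defined on connected components.

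The second line checks optimality directly at the candidate solution, as \citet{FLv11} do for variable selection. In convex clustering and the network lasso, pairwise differences of gradients supply the certificate \citep{P17,STY21,YG20}, provided that all pairs in a cluster are penalized. That is not the case in a panel. For total variation denoising on a graph, \citet{HR16} write the noise as a linear flow along the edges and apply a union bound, and \citet{SM16} describe the exact threshold for a constant fit through such flows.

This paper follows the second line and borrows these ideas. Its contribution is a flow suited to the panel, read off from the identity
\[
I-CR=(I-R)+(I-C)R,
\]
where $R$ and $C$ take row and column means inside a block. Alternating these projections is a familiar way of removing two-way fixed effects \citep{G13}. Here it shows that the linear term of the loss is smaller than the penalty, after which the theorem follows by expanding a square.

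The printed statement cannot be proved word for word. Remarks \ref{r:conn} and \ref{r:margin} give two counterexamples, and Theorem \ref{th2} adds one condition for each. The first condition holds for all rectangular blocks and for the block patterns in the simulations of \citet{WYRX}. The second is weaker than an inequality that their proof uses. Theorem \ref{th3} then replaces the first by a necessary and sufficient condition, so that no valid block structure is left out.

Section 2 describes the model, Section 3 states the results and Section 4 concludes. Proofs are in the Appendix.

\textbf{Notation.} Put $n=NT$. Limits are taken as $N,T\to\infty$, and $s_n\gg s_n'$ means $s_n/s_n'\to\infty$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm, and $\circ$ is the entrywise product.

\section{The Model}

Call $u=(i,t)$ a cell, with row $i$ and column $t$. The observations satisfy
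\[
y_u=x_u^\top\beta_u^0+\epsilon_u,\qquad \beta_u^0=\alpha_l^0\quad\text{for }u\in\A_l,
\]
where $\A_1,\dots,\A_L$ partition the $n$ cells. The regressors $x_u\in\mathbb{R}^P$ are nonrandom and include an intercept. The dimension $P$ is fixed, while $L$ may grow. The objective function is
\[
\ell(\beta)=\frac12\sum_u(y_u-x_u^\top\beta_u)^2
+\sum_{t}\sum_{i<j}\mathcal{P}_\lambda(\|\beta_{it}-\beta_{jt}\|)
+\sum_{i}\sum_{t<t'}\mathcal{P}_\gamma(\|\beta_{it}-\beta_{it'}\|).
\]

Let $\X$ be the $n\times LP$ matrix whose row $u\in\A_l$ has $x_u^\top$ in its $l$th group of $P$ entries and zeros elsewhere. The oracle estimator is $\widetilde\alpha=(\X^\top\X)^{-1}\X^\top y$, with $\widetilde\beta_u=\widetilde\alpha_l$ for $u\in\A_l$. Write $\A_{\min}=\min_l|\A_l|$ and $b_n=\min_{l\ne l'}\|\alpha_l^0-\alpha_{l'}^0\|$, with $b_n=\infty$ if $L=1$.

\section{Asymptotic Properties}

\subsection{Preliminary}

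A \emph{link} is an unordered pair of cells that lie in the same block and share a row or a column. A block is \emph{connected} if any two of its cells are joined by a chain of links. For an array $h=(h_u)$ of scalars or vectors, put
\[
V(h)=\sum_{\text{links }\{u,v\}}\|h_u-h_v\|.
\]

The rows and columns of a block $\A$ are its nonempty intersections with those of the panel. Let $q$ be the size of its shortest row and $p$ that of its shortest column. On $\mathbb{R}^{\A}$, let $R$, $C$ and $J$ replace each entry by the mean over its row, over its column and over the whole block, respectively. These are orthogonal projections with $JR=RJ=JC=CJ=J$. Define
\[
\theta=\|CR-J\|\in[0,1],\qquad m(\A)=(1-\theta)^2pq,\qquad m_n=\min_l m(\A_l).
\]
By transposition, $\theta$ and $m(\A)$ are unchanged when rows and columns are exchanged.

The number $m(\A)$ is an effective block size. Call $\A$ a \emph{rectangle} if it is the product of a set of individuals and a set of periods, not necessarily adjacent. Then $CR=J$, so $m(\A)=|\A|$. If $\A$ is disconnected, then $CR-J$ fixes the centered indicator of a component, so $m(\A)=0$.

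\subsection{The Estimator with Known Block Structure}

Conditions (C1) and (C2), and (C3) below, are those of \citet{WYRX}. The $c_j$ are positive constants.

\begin{itemize}
\item[(C1)] The errors are independent with mean zero and variance $\sigma^2>0$, and $\Pr(|\tau^\top\epsilon|\ge\|\tau\|x)\le2e^{-c_1x^2}$ for all nonzero $\tau\in\mathbb{R}^n$ and $x>0$.
\item[(C2)] (i) The eigenvalues of $\X^\top\X$ lie in $[c_2\A_{\min},c_3n]$. (ii) $\sum_{u\in\A_l}x_{uk}^2=|\A_l|$ for all $l,k$. (iii) $\max_u\|x_u\|\le M:=c_4\sqrt P$. (iv) $\A_{\min}\gg(LP)^{1/2}n^{3/4}$.
\end{itemize}
Their rate $\Delta_n$ and a second rate $\delta_n$ are given by
\[
\Delta_n=\frac{\sqrt{PLn\log n}}{c_1^{1/2}c_2\A_{\min}},\qquad
\delta_n=\sqrt{\frac{\log(2L)}{\A_{\min}}}.
\]
Since $\A_{\min}\le n$, we have $\delta_n\le\sqrt{L/\A_{\min}}=o(\Delta_n)$. The following standard facts about least squares correspond to their Theorem 1.

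\begin{theorem}\label{th1}
Assume (C1) and (C2).
\begin{itemize}
\item[(i)] $\max_l\|\widetilde\alpha_l-\alpha_l^0\|=O_p(\delta_n)$ and $\|\widetilde\alpha-\alpha^0\|=o_p(\Delta_n)$.
\item[(ii)] For any unit vectors $d_n\in\mathbb{R}^{LP}$,
\[
\{\sigma^2d_n^\top(\X^\top\X)^{-1}d_n\}^{-1/2}\,d_n^\top(\widetilde\alpha-\alpha^0)\overset{D}{\to}N(0,1).
\]
\end{itemize}
\end{theorem}

\subsection{The Estimator with Unknown Block Structure}

Of the next two conditions, only (C4) is new.
\begin{itemize}
\item[(C3)] The functions $\lambda^{-1}\mathcal{P}_\lambda$ and $\gamma^{-1}\mathcal{P}_\gamma$ are nondecreasing and concave on $[0,\infty)$, and continuously differentiable outside a finite set. They vanish at $0$ and have derivative $1$ at $0+$. They are constant on $[a\lambda,\infty)$ and $[a'\gamma,\infty)$, respectively, for constants $a,a'>0$.
\item[(C4)] $m_n\ge c_5\A_{\min}^2/(Ln)$.
\end{itemize}

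\begin{theorem}\label{th2}
Assume (C1)--(C4), $\lambda\gg\Delta_n$, $\gamma\gg\Delta_n$ and
\begin{equation}\label{margin}
b_n-\max(a\lambda,a'\gamma)\gg\delta_n.
\end{equation}
Then $\Pr(\widetilde\beta\text{ is a strict local minimizer of }\ell)\to1$.
\end{theorem}

\begin{corollary}\label{cor1}
Condition (C4) holds, and so may be dropped from Theorem \ref{th2}, in each of the following cases.
\begin{itemize}
\item[(i)] Every block is a rectangle.
\item[(ii)] For a fixed $c>0$, the individuals are divided into groups of size at least $cN$ and the periods into cohorts of size at least $cT$, and every block is a connected union of products of a group and a cohort.
\end{itemize}
\end{corollary}

Case (i) includes grouped coefficients, common breaks, and group-specific breaks with distinct coefficients. Case (ii) includes both simulation patterns of \citet{WYRX}, scaled proportionally. Neither case restricts $N/T$.

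\begin{corollary}\label{cor2}
Under the conditions of Theorem \ref{th2}, let $\widehat\beta$ denote the local minimizer it provides, so that $\Pr(\widehat\beta=\widetilde\beta)\to1$. Then $\widehat\beta$ recovers the true partition with probability tending to one, and its block values $\widehat\alpha$ have the limit law in Theorem \ref{th1}(ii).
\end{corollary}

The printed theorem omits (C4) and has $b_n>\max(a\lambda,a'\gamma)$ in place of \eqref{margin}. To examine it, call the following the \emph{location model}: $P=1$, $x_u=1$, the errors are independent standard normal, $\gamma=\lambda$, and both penalties equal the MCP $\int_0^s(\lambda-x/a)_+\,dx$. The next three remarks use this model with $N=T$ even, $\lambda=n^{-1/3}$ and two blocks of size $n/2$. Conditions (C1)--(C3) and $\lambda\gg\Delta_n$ then hold.

\begin{remark}[Connectivity is needed]\label{r:conn}
Cut the panel into four equal quadrants. Let $\A_1$ consist of the two diagonal quadrants $S,S'$, let $\A_2$ be the rest, and take $b_n=1$. With probability tending to one, $|\widetilde\alpha_1-\widetilde\alpha_2|>a\lambda$. Adding a small $s$ to $\widetilde\beta$ on $S$ then leaves the penalty unchanged, because no link joins $S$ to $S'$. The derivative of the loss at $s=0$ is $\frac12(\sum_{S'}\epsilon_u-\sum_S\epsilon_u)$, which is nonzero almost surely. So the probability that $\widetilde\beta$ is a local minimizer tends to \emph{zero}. The last display in the original proof treats cells that share neither a row nor a column as if they were linked.
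\end{remark}

\begin{remark}[The margin is needed]\label{r:margin}
Let the blocks be the first and last $T/2$ periods, and let $\alpha_2^0-\alpha_1^0=a\lambda+\kappa n^{-1/2}$ for any fixed $\kappa>0$. The difference $D=\widetilde\alpha_2-\widetilde\alpha_1$ is normal with this mean and variance $4/n$, so $\Pr(0<D<a\lambda)$ has a positive limit. On that event, lowering $\widetilde\alpha_2$ by a small $s$ changes the loss by $O(s^2)$ and lowers the penalty at a positive linear rate. So $\widetilde\beta$ is not a local minimizer. Thus no fixed multiple of $\delta_n$ is a sufficient margin. The original proof uses $b_n-2\Delta_n>\max(a\lambda,a'\gamma)$, which does not follow from the printed hypotheses and which implies \eqref{margin}.
\end{remark}

\begin{remark}[The result is local]
The conclusion cannot be read as global minimality. In this setting the total penalty is always $O(n^{3/2}\lambda^2)=o(n)$. The choice $\beta_u=y_u$ therefore gives $\ell=o(n)$, whereas $\ell(\widetilde\beta)/n\to1/2$ in probability.
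\end{remark}

Condition (C4) is explicit, but it is only claimed to be sufficient. The last theorem, which is not used above, gives the exact range of block structures. Let $\xi$ be standard normal in $\mathbb{R}^n$, and put
\[
\mathcal{K}=\Big\{f\in\mathbb{R}^n: V(f)\le1,\ \sum_{u\in\A_l}f_u=0\text{ for all }l\Big\},\qquad
w_n=\E\sup_{f\in\mathcal{K}}\xi^\top f\in[0,\infty].
\]
Both $w_n$ and the order of $\Delta_n$ depend only on the partition.

\begin{theorem}\label{th3}
(i) Theorem \ref{th2} remains true when (C4) is replaced by $\limsup w_n/\Delta_n<\infty$.

(ii) Suppose that a sequence of partitions satisfies (C2)(iv) and $\limsup w_n/\Delta_n=\infty$. Then some location model on these partitions satisfies all hypotheses of Theorem \ref{th2} other than (C4), and the probability that $\widetilde\beta$ is a local minimizer does not tend to one.
\end{theorem}

\section{Conclusion}

Near the oracle estimator, the penalties between blocks are constant and the penalties inside blocks grow linearly. The oracle property therefore reduces to bounding one linear form by $V$, and row and column averaging gives that bound at the original tuning rates. The argument also shows that a block can be fused only through the rows and columns its cells share. Whether a given algorithm reaches this local minimizer is a separate question, not treated here.

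\appendix
\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

By (C1) and the union bound, nonrandom vectors $\tau_1,\dots,\tau_K$ of norm at most $\kappa$ satisfy
\begin{equation}\label{max}
\max_{j\le K}|\tau_j^\top\epsilon|=O_p\big(\kappa\sqrt{\log(2K)}\big).
\end{equation}

\subsection*{Proof of Theorem \ref{th1}}

For a unit vector $d$, put $v=(\X^\top\X)^{-1}d$ and $\tau=\X v$. Then $d^\top(\widetilde\alpha-\alpha^0)=\tau^\top\epsilon$ and
\[
\|\tau\|^2=d^\top(\X^\top\X)^{-1}d\le(c_2\A_{\min})^{-1}.
\]
Let $d$ run over the $LP$ coordinate vectors. Then \eqref{max} gives the first claim in (i). Summing variances gives $\E\|\widetilde\alpha-\alpha^0\|^2=O(L/\A_{\min})=o(\Delta_n^2)$, and hence the second.

For (ii), note that $\max_u|\tau_u|\le M\|v\|\le M(c_2\A_{\min})^{-1/2}\|\tau\|$. The third absolute moments of the errors are uniformly bounded by (C1), so $\sum_u\E|\tau_u\epsilon_u|^3=o(\|\tau\|^3)$. Lyapunov's central limit theorem applies. \qed

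\subsection*{Proof of Theorem \ref{th2}}

Let $r=(I-H)\epsilon$ be the vector of oracle residuals, where $H$ is the orthogonal projection onto the column space of $\X$. For $k\le P$, put $g_k=(x_{uk}r_u)_u$. Then $g_k=B_k\epsilon$ for a nonrandom matrix with $\|B_k\|\le M$. By the normal equations, $g_k$ sums to zero on every block.

\subsubsection*{The first step: bounding the linear term}

We show that there is a random variable $\eta_n=O_p(\Delta_n)$ such that
\begin{equation}\label{key}
\sum_u r_ux_u^\top h_u\le\eta_nV(h)\qquad\text{for all }h\in\mathbb{R}^{nP}.
\end{equation}
Fix $k$ and a block $\A$, and let $g$ be the restriction of $g_k$ to $\A$. Exchanging the roles of rows and columns in this block if necessary, assume $q\ge p$. Since $\theta<1$ by (C4), we may define
\[
\phi=(I-CR+J)^{-1}g.
\]
This is a nonrandom linear map of $\epsilon$, with norm at most $M/(1-\theta)$. As $J(I-CR+J)=J$, we have $J\phi=Jg=0$. Therefore
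\begin{equation}\label{split}
g=(I-R)\phi+(I-C)R\phi.
\end{equation}

For arrays $\psi,f$ on a finite set $S$, with $\bar\psi$ the mean of $\psi$,
\[
\sum_{u\in S}(\psi_u-\bar\psi)f_u=\frac1{|S|}\sum_{\{u,v\}\subset S}(\psi_u-\psi_v)(f_u-f_v).
\]
Apply this to $\phi$ on each row and to $R\phi$ on each column. By \eqref{split}, for every $f\in\mathbb{R}^{\A}$,
\begin{equation}\label{flow}
g^\top f=\sum_{\text{links }\{u,v\}\subset\A}z_{uv}(f_u-f_v),
\end{equation}
where
\[
z_{uv}=\begin{cases}
(\phi_u-\phi_v)/|S|,&u,v\text{ in a row }S\text{ of }\A,\\
\{(R\phi)_u-(R\phi)_v\}/|S|,&u,v\text{ in a column }S\text{ of }\A.
\end{cases}
\]
As a linear form in $\phi$, the first expression has norm at most $\sqrt2/q$. The second has norm at most $\sqrt{2/q}/p$, because $(R\phi)_u$ and $(R\phi)_v$ are means over disjoint sets of at least $q$ cells. Both bounds are at most $\sqrt{2/(pq)}$, since $q\ge p\ge1$.

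Each $z_{uv}$ is thus a nonrandom linear form in $\epsilon$ of norm at most $M\sqrt{2/m_n}$. Over all blocks and all $k$, there are at most $Pn^2$ of them. By \eqref{max} and (C4),
\[
\eta_n:=P\max|z_{uv}|=O_p\big(\sqrt{(\log n)/m_n}\big)=O_p(\Delta_n).
\]
Taking $f_u=h_{uk}$ in \eqref{flow} and summing over blocks and over $k$ gives \eqref{key}.

\subsubsection*{The second step: expanding the square}

Put $\mu=\min(\lambda,\gamma)$. By $\mu\gg\Delta_n$, Theorem \ref{th1}(i) and \eqref{margin}, with probability tending to one,
\begin{equation}\label{event}
\eta_n<\mu/2\qquad\text{and}\qquad\min_{l\ne l'}\|\widetilde\alpha_l-\widetilde\alpha_{l'}\|>\max(a\lambda,a'\gamma).
\end{equation}
Fix such a sample and move from $\widetilde\beta$ to $\widetilde\beta+h$, with $h$ sufficiently small. By (C3), the penalties between different blocks do not change, and the penalty on a link $\{u,v\}$ rises from zero to at least $\mu\|h_u-h_v\|/2$. Expanding the loss and using \eqref{key}, we obtain
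\[
\ell(\widetilde\beta+h)-\ell(\widetilde\beta)\ge\frac12\sum_u(x_u^\top h_u)^2+\Big(\frac\mu2-\eta_n\Big)V(h)\ge0.
\]
If $V(h)=0$, then $h$ is constant on each block, because the blocks are connected. If the sum of squares also vanishes, then $h=0$, because $\X$ has full column rank. The minimum is therefore strict. \qed

\subsection*{Proof of Corollary \ref{cor1}}

In case (i), $m_n=\A_{\min}\ge\A_{\min}^2/(Ln)$.

In case (ii), fix a block, and note that $pq\ge c^2n$. Let $Jf=0$, and form $\psi$ by averaging $f$ over the cells of the block in each group. Then $J\psi=0$ and $\|\psi\|\le\|f\|$. Also $CRf=C\psi$, since the rows in one group have equal length and each column consists of whole groups.

Put $d=\|\psi-C\psi\|$. The array $\psi-C\psi$ is constant on each product of a group and a cohort, so its entries are at most $d/(c\sqrt n)$ in absolute value. The values of $\psi$ on two groups that share a column thus differ by at most $2d/(c\sqrt n)$. There are at most $1/c$ groups, the block is connected and $\psi$ has mean zero. Hence $\max_u|\psi_u|\le2d/(c^2\sqrt n)$, so $\|\psi\|\le2d/c^2$ and
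\[
\|CRf\|^2=\|\psi\|^2-d^2\le(1-c^4/4)\|f\|^2.
\]
Since $CR-J=CR(I-J)$, it follows that $1-\theta\ge c^4/8$. So $m_n\ge c^{10}n/64$, which implies (C4). \qed

\subsection*{Proof of Corollary \ref{cor2}}

On the event \eqref{event}, $\widehat\beta=\widetilde\beta$ and the vectors $\widetilde\alpha_l$ are distinct. The level sets of $\widehat\beta$ are then the true blocks, and $\widehat\alpha=\widetilde\alpha$ under the matching labels. Apply Theorem \ref{th1}(ii). \qed

\subsection*{Proof of Theorem \ref{th3}}

Write $F(g)=\sup_{f\in\mathcal{K}}g^\top f$, so that $w_n=\E F(\xi)$.

(i) The set $\mathcal{K}$ is symmetric, so $w_n\ge\sqrt{2/\pi}\,\|f\|$ for $f\in\mathcal{K}$. For large $n$ it is therefore bounded, the blocks are connected and $F$ is a seminorm. As $g_k$ sums to zero on each block, $g_k^\top f\le F(g_k)V(f)$ for all $f\in\mathbb{R}^n$. Thus \eqref{key} holds with $\eta_n=\sum_kF(B_k\epsilon)$. The second step above applies unchanged once we show that $\E F(B_k\epsilon)=O(w_n)$.

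This follows from the usual symmetrization and contraction argument \citep[Chapter 4]{LT91}, which we include. Let $G(v)=F(B_kv)$, let $s$ be an independent vector of uniform random signs, and take absolute values entrywise. With $\kappa=\sqrt{2/c_1}$ and $x\ge0$,
\[
\Pr\{|\epsilon_u|\ge\kappa(1+x)\}\le2e^{-2(1+x)^2}\le\sqrt{2/\pi}\,e^{-(1+x)^2/2}\le\Pr(|\xi_u|\ge x).
\]
By independence, we may couple the vectors so that $|\epsilon_u|\le\kappa(1+|\xi_u|)$ for all $u$. The function $v\mapsto\E G(s\circ v)$ is convex and even in each coordinate, hence nondecreasing in each $|v_u|$. Consequently,
\[
\E G(\epsilon)\le2\E G(s\circ|\epsilon|)\le2\kappa\{\E G(s)+\E G(\xi)\}\le5\kappa\,\E G(\xi).
\]
The first inequality follows by subtracting an independent copy of $\epsilon$ and applying Jensen's inequality. The last uses $\E G(\xi)=\E G(s\circ|\xi|)\ge\sqrt{2/\pi}\,\E G(s)$. Finally, $M\xi$ has the law of $B_k\xi+\xi'$ for an independent $\xi'\sim N(0,M^2I-B_kB_k^\top)$. Jensen's inequality gives $\E G(\xi)\le Mw_n$.

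(ii) Choose $\lambda\gg\Delta_n$ such that $3\lambda<w_n$ along a subsequence. Take the location model with $b_n\ge2a\lambda$, so that (C1)--(C3) and \eqref{margin} hold. Suppose that $\widetilde\beta$ is a local minimizer with probability tending to one.

The second inequality in \eqref{event} also holds with probability tending to one. When it holds, the one-sided derivative of $\ell$ at $\widetilde\beta$ in a direction $f\in\mathcal{K}$ is $\lambda V(f)-\epsilon^\top f$. Hence $\Pr\{F(\xi)\le\lambda\}\ge3/4$ for all large $n$. Since $\Pr(|N(0,1)|\le1)<3/4$, every $f\in\mathcal{K}$ has $\|f\|\le\lambda$. So $F$ is $\lambda$-Lipschitz.

By the Gaussian Poincar\'e inequality, a $\lambda$-Lipschitz function of a standard normal vector has variance at most $\lambda^2$ \citep[Section 3.7]{BLM13}. Therefore $\frac34(w_n-\lambda)_+^2\le\lambda^2$. This gives $w_n<3\lambda$ for all large $n$, a contradiction. \qed

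\end{document}
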